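\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Complexity of Yolk-Disenfranchisement\\ in Spatial Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electorate is disenfranchisement unstable if a majority of its members would rather have policy chosen by some part of it. Lageschulte and Nishimura introduced this notion, studied it for Euclidean voters whose social choice is the center of the yolk, and asked whether stability can be decided efficiently. We show that in their setting the answer changes between two and three issues. In every fixed dimension $d\ge3$, deciding stability is coNP-hard, even when coordinates have logarithmically many bits, and even when the new electorate must be cut out by a convex Overton window. Under the exponential time hypothesis, no algorithm decides it for $n$ voters in time $2^{o(n)}$. In the plane, the subpopulations of an electorate have only polynomially many different social choices, and these can be listed in randomized polynomial time. This decides planar disenfranchisement stability. Planar Overton stability remains open.
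\end{abstract}

\section{Introduction}

Can a group tell whether it is about to vote some of its members out? If it is safe from such a vote, is there a short argument that says so? A group of $n$ voters has nearly $2^n$ ways to shrink, and the members' opinion of each one depends on the policy that the smaller group would go on to choose.

Groups that vote on their own membership have been studied by Barber\`a, Maschler and Shalev \cite{bms}, by Roberts \cite{roberts}, and by Acemoglu, Egorov and Sonin \cite{aes}. Lageschulte and Nishimura \cite{ln} recently placed the problem in a multidimensional issue space. In their franchise elections, a social choice function assigns a policy to each possible electorate, and voters compare electorates through these policies. Their main example of a social choice function is the center of the yolk \cite{mckelvey}. They construct unstable populations, and they ask whether an efficient algorithm can recognize the stable ones without computing the yolk of every competing electorate.

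A single yolk is not the obstacle. Tovey \cite{toveyyolk} computes it in polynomial time in any fixed dimension, and faster algorithms are due to Gudmundsson and Wong \cite{gw} and to Chan, Har-Peled and Jones \cite{chj}. The obstacle is the choice of the voters to keep. This resembles election control by deleting voters, introduced by Bartholdi, Tovey and Trick \cite{btt}. A control problem, however, comes with a target candidate and a limit on the number of deletions. The stability question has neither. Any number of voters may be removed, any outcome that beats the status quo will do, and the voters who judge the outcome are the same ones from whom it is built. We know of no earlier hardness result or subexponential algorithm for it in two or more dimensions.

This paper shows that, for the yolk, exponential time is unavoidable from three dimensions on, assuming the exponential time hypothesis. The lower bound holds for both disenfranchisement and Overton stability. For disenfranchisement stability the dimension is best possible, in the sense that the planar problem has a randomized polynomial-time algorithm.

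Our arguments borrow three ideas. The lower bound uses Plott's pairwise symmetry \cite{plott}, both to limit the policies that beat the status quo and to force voters to be kept in pairs. The planar algorithm starts from the test in \cite{gw}, which counts the voters beyond a rotating tangent line. It then passes from circular arcs to exact matching, two problems whose connection appears in work of Hochbaum and Levin \cite{hl}.

In section 2 we recall the model and describe the yolk in terms of coalitions. In section 3 we prove the lower bound, and in section 4 we give the planar algorithm. Sections 5 and 6 discuss the scope of the results and what is left open. A general position argument is deferred to the appendix.

\section{Franchise Elections and the Yolk}

A population is a finite nonempty multiset of ideal points in $\R^d$, and each voter prefers policies that are closer in the Euclidean metric. A policy $x$ \emph{beats} $x'$ in a population if more of its voters strictly prefer $x$ than strictly prefer $x'$. All our results also hold if a winner needs the votes of more than half of the population. As the input to an algorithm, a population is a list of points with rational coordinates, one for each voter.

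A hyperplane is a \emph{median hyperplane} of $M$ if each of its two closed sides contains at least $|M|/2$ voters.

\begin{defn}[Yolk]
A yolk of $M$ is a smallest closed ball that meets every median hyperplane of $M$. We write $Y(M)$ for the set of centers of yolks of $M$.
\end{defn}

The set $Y(M)$ is convex but need not be a single point \cite{mnt}. Following \cite{ln}, the social choice $y(M)$ is its center of mass.

\begin{defn}[Stability \cite{ln}]
A population $N$ is disenfranchisement stable if there is no nonempty $M\subset N$ such that $y(M)$ beats $y(N)$ in $N$. It is Overton stable if there is no such $M$ of the form $N\cap K$ with $K$ convex.
\end{defn}

Here the status quo enfranchises all of $N$. A lower bound for this case also applies when the status quo may be any subpopulation.

Call a coalition $C\subseteq M$ \emph{large} if $|C|\ge|M|/2$, and let
\[
\rho_M(c)=\max\{\dist(c,\conv C): C\subseteq M\text{ is large}\}.
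\]
This is a convex function of $c$.

\begin{lem}\label{lem:yolk}
For $r\ge0$ the following are equivalent.
\begin{enumerate}
\item[(i)] The ball with center $c$ and radius $r$ meets every median hyperplane of $M$.
\item[(ii)] For every unit vector $u$, fewer than $|M|/2$ voters $v\in M$ have $\ip{v-c}{u}>r$.
\item[(iii)] $\rho_M(c)\le r$.
\end{enumerate}
In particular, $Y(M)$ is the set of minimizers of $\rho_M$.
\end{lem}
\begin{proof}
Among the median hyperplanes with normal $u$, the one farthest in direction $u$ passes through the voter with the $\lceil|M|/2\rceil$-th largest value of $\ip vu$. Applying this to $u$ and $-u$ shows that (i) and (ii) are equivalent. A compact convex set is at distance more than $r$ from $c$ exactly when it lies in a half-space $\ip{x-c}{u}>r$, so (ii) and (iii) are equivalent.
\end{proof}

We will also use a standard optimality condition.

\begin{lem}\label{lem:opt}
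Suppose $c$ minimizes $\max_K\dist(c,K)$ over a finite family of compact convex sets $K$, and the minimum is $r>0$. Take the point nearest to $c$ in each set at distance exactly $r$. Then $c$ lies in the convex hull of these points.
\end{lem}
\begin{proof}
Otherwise a hyperplane strictly separates $c$ from these points. A small step from $c$ perpendicularly toward it makes every distance less than $r$.
\end{proof}

\section{Hardness in Three Dimensions}

We will turn a Boolean formula into a population that is unstable exactly when the formula is satisfiable. The number of voters is linear in the length of the formula.

\begin{thm}\label{thm:hard}
Let $\varphi$ be a formula in conjunctive normal form with $\ell\ge2$ literal occurrences, in which each variable occurs at most three times. One can construct in polynomial time a population $N$ in $\R^3$ with at most $20\ell+22$ voters and rational coordinates of $O(\log\ell)$ bits, such that $N$ has a unique yolk center $z$ and the following hold.
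\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, then some $M\subset N$ with $M=N\cap\conv M$ has a unique yolk center, and more than half of $N$ strictly prefers this center to $z$.
\item[(ii)] If $\varphi$ is not satisfiable, then no yolk center of any subpopulation beats $z$ in $N$.
\end{enumerate}
\end{thm}

The exponential time hypothesis states that, for some $c>0$, 3-SAT on $k$ variables cannot be solved in time $O(2^{ck})$.

\begin{cor}\label{cor:hard}
Fix $d\ge3$. Under the yolk social choice function, deciding whether a population of $n$ voters in $\R^d$ is disenfranchisement stable is coNP-hard, and so is deciding whether it is Overton stable. Under the exponential time hypothesis, neither can be decided in time $2^{o(n)}$. These statements hold for coordinates of $O(\log n)$ bits, and for any rule that selects one point of $Y(M)$ as the social choice.
\end{cor}
\begin{proof}
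Replacing the occurrences of each variable by new variables, linked by a cycle of implications, reduces 3-SAT to the formulas of theorem~\ref{thm:hard} with a linear increase in length \cite{toveysat}. By the sparsification lemma \cite{ipz}, the exponential time hypothesis implies that 3-SAT formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. This gives the case $d=3$. If $M\subset\R^3\subset\R^d$ and $c'$ is the projection of $c$ to $\R^3$, then $\rho_M(c)^2=\rho_M(c')^2+|c-c'|^2$. Hence the yolk centers are the same in $\R^d$.
\end{proof}

The rest of this section proves theorem~\ref{thm:hard}. We first arrange that the unit ball is the yolk of some subpopulation exactly when $\varphi$ is satisfiable. The building block is a \emph{bar}, a pair of distant and nearly opposite voters. Most tangent planes of the unit ball cut off one voter of a bar. A few cut off both, and by lemma~\ref{lem:yolk} each of these must be offset by another bar that has neither voter cut off. Keeping one bar therefore forces us to keep others. Afterwards, we place the status quo so close to the origin that only a subpopulation with this yolk can defeat it.

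\subsection{Clauses and Resources}

Let $\varphi$ have clauses $1,\dots,m$, which we may take to be nonempty. Two literal occurrences \emph{clash} if one is the negation of the other, so each occurrence clashes with at most two others. For each clashing pair, create a \emph{resource} that both occurrences require. Add private resources until every occurrence requires exactly two. There are at most $2\ell$ resources, and
\begin{quote}
$\varphi$ is satisfiable if and only if one can select an occurrence from every clause so that no resource is required by two selected occurrences.
\end{quote}
We use $o$ for occurrences and $\kappa$ for resources.

\subsection{Bars and Mirrors}

Let $p_0,\dots,p_5$ be the unit vectors in the directions
\[
(1,1,1),\ (1,-1,-1),\ (-1,1,-1),\ (-1,-1,1),\ (-1,2,4),\ (-1,-2,-4).
\]
Any three of them are linearly independent. We need three further facts.
\begin{itemize}
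\item The points $p_0,\dots,p_3$ form a regular tetrahedron. Their inner products are $-1/3$, and the great circles from one of them to the other three meet at $60^\circ$.
\item The origin is interior to $\conv\{p_0,p_1,p_4,p_5\}$, since the corresponding integer vectors sum to zero.
\item The plane spanned by any two of $p_0,\dots,p_3$ strictly separates $p_4$ from $p_5$. The normals of these planes are $(0,1,\pm1)$, $(1,0,\pm1)$ and $(1,\pm1,0)$.
\end{itemize}

Fix a small absolute constant $\varepsilon>0$. Choose a unit vector $q_o$ within $\varepsilon$ of $p_1$ for each occurrence, unit vectors $q_\kappa$ and $q'_\kappa$ within $\varepsilon$ of $p_2$ and $p_3$ respectively for each resource, and one more unit vector $e$. These vectors and $p_0,\dots,p_5$ are the \emph{nodes}. We choose them so that any three nodes have determinant at least $\eta$ in absolute value, where $1/\eta$ is polynomial in $\ell$. To do so, pick integer vectors of length $O(\ell^2)$ one at a time, each avoiding the $O(\ell^2)$ planes spanned by earlier pairs, and then normalize.

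Let $L=\lceil(c_0\ell/\eta)^3\rceil$ for a large absolute constant $c_0$. Throughout, $o(1)$ denotes a quantity that can be made as small as we wish, uniformly in $\varphi$, by increasing $c_0$.

\begin{defn}[Bar]
Let $q$ and $w$ be nonparallel unit vectors, let $b$ be a unit normal to both, and let $h>0$. The bar with base $q$ and height $h$ aimed at $w$ consists of the two voters $hq+Lb$ and $hq-Lb$. Its circle is the great circle through $q$ and $w$. A bar with $k\ge1$ ports has height $\sec(k/L)$, and its ports are the points of its circle at signed angles $(-k+1)/L,\ (-k+3)/L,\ \dots,\ (k-1)/L$ from $q$.
\end{defn}

We use the following bars, of which there are at most $5\ell+5$. The four bars $A_0,\dots,A_3$ are the \emph{anchors}.

\begin{center}
\begin{tabular}{l|llll}
Bar & Base & Aimed at & Height & Ports\\ \hline
$R$ & $p_0$ & $p_3$ & $\sec\frac{m+1}{L}$ & $w_0,\dots,w_m$\\[2pt]
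$B_o$, for $o$ in clause $j$ & $q_o$ & $w_j$ & $\sec\frac2L$ & $w_{o,\kappa},\,w_{o,\kappa'}$\\[2pt]
$B_{o,\kappa}$, if $o$ requires $\kappa$ & $q_\kappa$ & $w_{o,\kappa}$ & $\sec\frac1L$ & $q_\kappa$\\[2pt]
$B_\kappa$ & $q'_\kappa$ & $q_\kappa$ & $1/2$ & none\\
$A_0$ & $w_0$ & $p_2$ & $1$ & none\\
$A_1$ & $p_1$ & $w_0$ & $1$ & none\\
$A_2$ & $p_4$ & $p_2$ & $1$ & none\\
$A_3$ & $p_5$ & $p_2$ & $1$ & none
\end{tabular}
\end{center}

The two ports of $B_o$ are labeled by the two resources $\kappa,\kappa'$ that $o$ requires. For each bar, the base and the point at which it is aimed lie within $O(\ell/L)$ of two nodes, and we say that the bar \emph{joins} these nodes. No two bars join the same pair.

From these ideal positions we form a population $N_0$ as follows.
\begin{itemize}
\item Move each bar voter by at most $L^{-4}$. Do this so that the segment between the two voters of $A_i$ remains tangent to the unit sphere, at a point $u_i$ within $L^{-4}$ of the base of $A_i$.
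\item For each bar voter $v$, add a \emph{mirror} $v^*=-\lambda_vv$ with $9\le\lambda_v\le11$.
\item Add two \emph{inner voters} $a$ and $-a$, with $a$ within $L^{-4}$ of $e/2$.
\end{itemize}
Bar voters and mirrors are the \emph{outer voters}. The pairs $\{v,v^*\}$ and $\{a,-a\}$ are \emph{couples}, and the origin lies between the two voters of each couple. We have $|N_0|\le20\ell+22$. The points $u_0,\dots,u_3$ are within $o(1)$ of $p_0,p_1,p_4,p_5$. Hence the origin is interior to their convex hull, and its distance from the convex hull of any three of them is bounded below by an absolute constant.

The freedom in these choices lets us remove all unintended coincidences. For nonempty $C\subseteq N_0$, let $\pi(C)$ be the point of $\conv C$ nearest to the origin.

\begin{lem}\label{lem:generic}
One can choose $N_0$ in polynomial time, with rational coordinates of $O(\log\ell)$ bits, so that the following holds. If $\pi(C)\ne\pi(C')$ and $|\pi(C)|=|\pi(C')|$, then these two points both lie in $\{a,-a\}$ or both lie in $\{u_0,\dots,u_3\}$.
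\end{lem}

The proof is in the appendix. Fix such an $N_0$.

The \emph{value} of a voter $v$ at a unit vector $u$ is $\ip vu$. Up to an error of $L^{-4}$, the two voters of a bar have the values
\[
s\pm t,\qquad\text{where } s=h\ip qu \text{ and } t=L\ip bu .
\]
We say that the bar is \emph{high} at $u$ if both values exceed $1$, \emph{low} if both are at most $1$, \emph{deep} if both are below $-1/8$, and \emph{split} if one exceeds $1$ and the other is below $-1/8$. The threshold $-1/8$ is chosen so that the mirror of a voter below it has value above $1$. A bar with $|t|\ge3$ is split at both $u$ and $-u$.

\begin{lem}\label{lem:bars}
The bars have the following properties.
\begin{enumerate}
\item[(a)] At a port, the bars that own the port are high, the bars aimed at it are deep, and all other bars are split, with the single exception of $A_0$ at $w_0$. The same holds with $u_0$ in place of $w_0$.
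\item[(b)] A bar without ports is never high. If a bar is high at $u$, then $u$ is within $O(\ell/L)$ of its base, and it has a port such that every bar aimed at that port is low at $u$.
\item[(c)] For $i=1,2,3$, every bar other than $A_i$ has $|t|\ge\eta L/2$ at $u_i$. Every bar has $|t|\ge\eta L/2$ at $a/|a|$. For every bar other than $A_2$ and $A_3$, the signs of $t$ at $u_2$ and $u_3$ are opposite.
\item[(d)] The normals of distinct bars satisfy $|b\times b'|\ge\eta/2$. The circle of each bar contains a point at which that bar is deep and every other bar has $|t|>10$.
\end{enumerate}
\end{lem}
\begin{proof}
The bound on determinants of nodes gives
\begin{equation}\label{eq:far}
|t|\ge\eta L/2\quad\text{within $O(\ell/L)$ of any node that the bar does not join.}
\end{equation}
This proves the first two claims of (c). The last claim of (c) holds because the normal of each bar in question is within $O(\varepsilon)+o(1)$ of a normal to two of $p_0,\dots,p_3$.

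For (a), by \eqref{eq:far} we need only consider the bars that join the node next to the port. A bar that owns the port, and has $k$ ports in all, has $t=0$ and
\[
s\ge\frac{\cos((k-1)/L)}{\cos(k/L)}\ge1+\frac1{3L^2},
\]
so it is high. A bar aimed at the port has $t=0$ and $s=-h/3+O(\varepsilon)+o(1)$ with $h\ge1/2$, so it is deep. Each remaining bar has a circle that crosses the owner's circle at a different port, at an angle of $60^\circ+O(\varepsilon)+o(1)$. Ports are at least $2/L$ apart, so such a bar has $|t|\ge1.7$. Its $s$ is close to $1$ if it is $A_0$ and close to $-1/3$ otherwise, and in both cases it is split. Passing from $w_0$ to $u_0$ changes values by $O(L^{-3})$, which is less than all of these margins.

For (b), the segment of a bar without ports meets the unit ball, so its two values cannot both exceed $1$. Suppose a bar with $k$ ports is high at $u$. Then $s-|t|>1-L^{-4}$. Hence the angle between $u$ and the base is at most $(k+o(1))/L$, and $|t|=O(k^2/L^2)$. It follows that $u$ is within $(1+o(1))/L$ of a port. A bar aimed at that port has $|t|\le1+o(1)$ and $s\le-1/6+O(\varepsilon)+o(1)$ at $u$, so it is low.

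For (d), let $B$ and $B'$ be distinct bars with normals $b$ and $b'$. Since $B$ joins a node that $B'$ does not, \eqref{eq:far} gives a unit vector $u\perp b$ with $|\ip{b'}{u}|\ge\eta/2$. Thus $|b\times b'|\ge\eta/2$. The part of the circle of $B$ on which $B'$ has $|t|\le10$ therefore has length $O(1/(\eta L))$. These parts have total length $o(1)$, so they do not cover the arc on which $\ip qu\le-1/2$, where $q$ is the base of $B$. On that arc $B$ has $t=0$ and $s\le-1/4$.
\end{proof}

\subsection{The Unit Ball as a Yolk}

Call a nonempty $M\subseteq N_0$ \emph{anchored} if
\begin{enumerate}
\item[(U)] at every unit vector $u$, fewer than $|M|/2$ of its voters have value above $1$, and
\item[(T)] at each of $u_0,\dots,u_3$, at least $|M|/2$ of its voters have value at least $1$.
\end{enumerate}
Any population satisfying (U) and (T) has the unit ball as its only yolk. Indeed, (U) gives $\rho_M(0)\le1$. If $c\ne0$, then $\ip{c}{u_i}<0$ for some $i$, and (T) gives $\rho_M(c)\ge1-\ip{c}{u_i}>1$.

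\begin{lem}\label{lem:yes}
If $\varphi$ is satisfiable, then there is an anchored subpopulation that consists of the two inner voters and a set of whole bars.
\end{lem}
\begin{proof}
Select an occurrence from each clause so that no resource is required twice. Keep the inner voters, $R$, the anchors and every $B_\kappa$. For each selected occurrence $o$, also keep $B_o$ and the two bars $B_{o,\kappa}$. If $P$ bars are kept, then $|M|/2=P+1$. The inner voters never have value $1$ or more.

The kept bars with ports have distinct nodes as bases, because no resource is required twice. By lemma~\ref{lem:bars}(b), at most one kept bar is high at any $u$. Every port of a kept bar has a kept bar aimed at it, so whenever one kept bar is high, another is low. Thus at most $P$ voters have value above $1$, which is (U).

At $u_i$, both voters of $A_i$ have value exactly $1$. For $i=1,2,3$ all other bars are split. For $i=0$, the bar $R$ is high, $A_1$ is deep, and the rest are split. In each case $P+1$ voters have value at least $1$, which is (T).
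\end{proof}

The converse must deal with arbitrary subpopulations, which may contain mirrors or only one voter of a bar.

\begin{lem}\label{lem:no}
If $N_0$ has an anchored subpopulation, then $\varphi$ is satisfiable.
\end{lem}
\begin{proof}
Let $M$ be anchored, and let $\nu\le2$ be its number of inner voters. Consider a bar $B$, with voters $v^+$ near $Lb$ and $v^-$ near $-Lb$. Its \emph{positive end} is $\{v^+,(v^-)^*\}$ and its \emph{negative end} is $\{v^-,(v^+)^*\}$. Let $M_B$ be the set of those of these four voters that are in $M$. Let $\Delta_B$ be the number of voters of $M_B$ at the positive end minus the number at the negative end. Put
\[
\chi_B(u)=|\{v\in M_B:\ip vu>1\}|-\tfrac12|M_B|,
\]
and define $\bar\chi_B(u)$ in the same way with $\ip vu\ge1$. Conditions (U) and (T) become
\begin{equation}\label{eq:UT}
\sum_B\chi_B(u)<\frac\nu2\ \text{ for all }u,\qquad \sum_B\bar\chi_B(u_i)\ge\frac\nu2\ \text{ for }i=0,\dots,3.
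\end{equation}
We have $\chi_B=\bar\chi_B$ wherever $B$ is high, deep or split. Where $B$ is split, both equal $\frac12\Delta_B\operatorname{sgn}t$. Call $B$ \emph{active} if $M_B=\{v^+,v^-\}$. The quantity $\bar\chi_{A_i}(u_i)$ is half the number of bar voters in $M_{A_i}$ minus half the number of mirrors in it. So $\bar\chi_{A_i}(u_i)\le1$, with equality only if $A_i$ is active.

\emph{Step 1: every $\Delta_B$ is zero.} Call $u$ \emph{regular} if every bar has $|t|\ge3$ at $u$, and for such $u$ let $g(u)=\sum_B\Delta_B\operatorname{sgn}t$. Applying \eqref{eq:UT} at $u$ and $-u$ gives $|g(u)|<\nu$. Also, $g(u)$ has the same parity as the number of outer voters in $M$.

Suppose that this number is odd. For $i=2,3$, let $g_i$ be the sum of $\Delta_B\operatorname{sgn}t$ at $u_i$ over the bars $B\ne A_i$. Move from $u_i$ by an angle of $4/L$ to either side of the circle of $A_i$. By lemma~\ref{lem:bars}(c), we reach two regular points, and the values of $g$ there are $g_i\pm\Delta_{A_i}$. These are odd and less than $\nu$ in absolute value. Hence $\nu=2$ and $|g_i|+|\Delta_{A_i}|=1$. By \eqref{eq:UT},
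\[
\tfrac12g_i+\bar\chi_{A_i}(u_i)\ge1 .
\]
This excludes $g_i=-1$. It also excludes $g_i=0$, since then $\Delta_{A_i}\ne0$ and $A_i$ is not active. So $g_2=g_3=1$ and $\Delta_{A_2}=\Delta_{A_3}=0$. But the last claim of lemma~\ref{lem:bars}(c) then gives $g_2=-g_3$, a contradiction.

The number of outer voters is therefore even, and $g=0$ at every regular point. Given a bar $B$, start at the point provided by lemma~\ref{lem:bars}(d) and move by $4/L$ to either side of its circle. We reach two regular points at which the values of $g$ differ by $2\Delta_B$. Hence $\Delta_B=0$.

\emph{Step 2: every bar is active or idle.} Regular points exist, so $|g|<\nu$ gives $\nu\ge1$. Each $|M_B|$ is even, so each $\chi_B$ and $\bar\chi_B$ is an integer, and \eqref{eq:UT} gives
\begin{equation}\label{eq:int}
\sum_B\chi_B(u)\le0\ \text{ for all }u,\qquad \sum_B\bar\chi_B(u_i)\ge1\ \text{ for }i=0,\dots,3.
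\end{equation}
Split bars contribute $0$ to these sums. Since $\Delta_B=0$, there are three possibilities: $B$ is active, or $M_B$ consists of the two mirrors, or $M_B$ is a union of zero, one or two couples. In the last case we call $B$ \emph{idle}. In the second case, the first sum in \eqref{eq:int} would equal $1$ at the point provided by lemma~\ref{lem:bars}(d). So that case does not occur.

\emph{Step 3: the active bars satisfy $\varphi$.} An active bar contributes $1$ where it is high and $-1$ where it is deep. An idle bar contributes $0$ in both situations. We now read off \eqref{eq:int} at a sequence of points, using lemma~\ref{lem:bars}(a) and (c).
\begin{itemize}
\item At $u_1$, only $A_1$ contributes, so $A_1$ is active.
\item At $u_0$, the bar $A_1$ contributes $-1$ and $A_0$ contributes at most $1$, so $R$ is active.
\item At $w_j$ with $j\ge1$, the bar $R$ contributes $1$, so $B_o$ is active for some occurrence $o$ in clause $j$. Select one such occurrence.
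\item At a port $w_{o,\kappa}$ of a selected occurrence, $B_o$ contributes $1$, so $B_{o,\kappa}$ is active.
\item At $q_\kappa$, every active $B_{o,\kappa}$ contributes $1$, and only $B_\kappa$ can contribute $-1$. So at most one $B_{o,\kappa}$ is active for each $\kappa$.
\end{itemize}
Thus no resource is required by two selected occurrences.
\end{proof}

\subsection{Placing the Status Quo}

It remains to make the origin beat the status quo, while ensuring that no other yolk center does.

\begin{proof}[Proof of theorem~\ref{thm:hard}]
Each nonzero $\pi(C)$ is the projection of the origin onto the affine hull of at most three voters. So $|\pi(C)|^2$ is a rational number of $O(\log\ell)$ bits. We can therefore fix a rational $\delta$ of $O(\log\ell)$ bits, with $0<\delta\le L^{-2}$, such that any two of the numbers $|\pi(C)|$ are equal or differ by more than $4\delta$.

Choose a bar voter $v_0$ that is not parallel to $a$. Let $z$ be $\delta$ times the component of $a$ orthogonal to $v_0$. Then
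\[
0<|z|\le\delta,\qquad \ip{v_0}{z}=0,\qquad 2\ip az>|z|^2 .
\]
Let $N$ be obtained from $N_0$ by moving the inner voters to $z+a$ and $z-a$. Write $\hat a=a/|a|$. By lemma~\ref{lem:bars}(c),
\begin{equation}\label{eq:slab}
|\ip{v}{\hat a}|\ge\eta L/3\quad\text{for every outer voter }v.
\end{equation}

\emph{The only yolk center of $N$ is $z$.} A large coalition of $N$ contains an inner voter or a whole outer couple. Its convex hull then contains $z+a$, $z-a$ or $0$, so $\rho_N(z)\le|a|$. Now take $z+a$ together with the outer voters that have $\ip v{\hat a}>0$, and take $z-a$ together with the other outer voters. Both coalitions are large. By \eqref{eq:slab}, their convex hulls lie on opposite sides of a slab of width $2|a|$, and they touch it only at $z+a$ and $z-a$. So $z$ is the only point within $|a|$ of both hulls.

\emph{More than half of $N$ prefers $0$ to $z$.} Each outer couple contains a voter with $\ip vz\le0$, and such a voter strictly prefers $0$. In the couple $\{v_0,v_0^*\}$ both voters do. The inner voter $z-a$ does too, since $|z-a|<|a|$.

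\emph{No point $x$ with $|x|>|z|$ beats $z$.} The function $v\mapsto|v-x|^2-|v-z|^2$ is affine, and it is positive at $0$ and at $z$. Hence it is positive at some voter of each outer couple and at one of the inner voters. So at least half of $N$ strictly prefers $z$.

\emph{Proof of (i).} Take the subpopulation in lemma~\ref{lem:yes}, with its inner voters moved, and call it $M$. The inner voters are still inside the open unit ball, so (U) and (T) still hold, and $0$ is the only yolk center of $M$. Every mirror is farther from the origin than every voter of $M$, so no mirror lies in $\conv M$. If a bar with normal $b$ is not kept, its voters have $|\ip vb|\ge L-1$. By lemma~\ref{lem:bars}(d), every voter of $M$ has
\[
|\ip vb|\le L\sqrt{1-\eta^2/4}+2<L-1 .
\]
Hence $M=N\cap\conv M$.

\emph{Proof of (ii).} Suppose $c\in Y(M)$ beats $z$ for some $M\subseteq N$. Then $|c|\le\delta$ and $c\ne z$. For $C\subseteq N$, write $C_0$ for the corresponding subset of $N_0$. By lemma~\ref{lem:no}, it suffices to show that $M_0$ is anchored.

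Let $r=\rho_M(c)$ and $r_0=\rho_{M_0}(0)$. For every coalition $C$, the numbers $\dist(c,\conv C)$ and $|\pi(C_0)|$ differ by at most $2\delta$. In particular $|r-r_0|\le2\delta$. Every voter of $M_0$ has $|\ip v{\hat a}|\ge|a|$, and at least half of these inner products have the same sign. So $r_0\ge|a|>1/3$, and $r>0$.

Call a large $C\subseteq M$ \emph{binding} if $\dist(c,\conv C)=r$, and let $x_C$ be the point of $\conv C$ nearest to $c$. A binding coalition has $r_0-4\delta\le|\pi(C_0)|\le r_0$, so $|\pi(C_0)|=r_0$ by the choice of $\delta$. Some $x'\in\conv C_0$ is within $\delta$ of $x_C$. It satisfies $|x'|\le r_0+4\delta$, and since $\pi(C_0)$ is the projection of the origin onto a convex set containing $x'$,
\[
|x'-\pi(C_0)|^2\le|x'|^2-r_0^2=O(L\delta)=o(1).
\]
By lemma~\ref{lem:opt}, $c$ lies in the convex hull of the points $x_C$. Hence the origin is within $o(1)$ of the convex hull of
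\[
\Pi=\{\pi(C_0):C\text{ is binding}\}.
\]
All points of $\Pi$ have norm $r_0>1/3$, so $\Pi$ is not a single point. Nor is it a proper subset of $\{u_0,\dots,u_3\}$. By lemma~\ref{lem:generic}, either $\Pi=\{a,-a\}$ or $\Pi=\{u_0,\dots,u_3\}$.

Suppose $\Pi=\{a,-a\}$. If $\pi(C_0)=a$, then by \eqref{eq:slab} the set $C_0$ consists of $a$ and of outer voters with $\ip v{\hat a}\ge\eta L/3$. Each such outer voter satisfies
\[
\ip{v-(z+a)}{\,z+a-c}\ge|a|\eta L/3-O(1)>0,
\]
so $x_C=z+a$. Likewise $x_C=z-a$ if $\pi(C_0)=-a$. Then $c$ lies between $z+a$ and $z-a$ and is equidistant from them. This gives $c=z$, a contradiction.

So $\Pi=\{u_0,\dots,u_3\}$. Then $r_0=1$, which gives (U) by lemma~\ref{lem:yolk}. For each $i$, some large $C_0\subseteq M_0$ has $\pi(C_0)=u_i$, and all voters of this coalition have value at least $1$ at $u_i$. This gives (T).
\end{proof}

\section{Stability in the Plane}

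The construction above used great circles that cross one another. In the plane, the directions in which a voter lies beyond a disk form an arc of a single circle, and a choice among arcs can be made by a matching algorithm.

\begin{thm}\label{thm:plane}
Let $N$ be a population of $n$ voters in $\R^2$ with rational coordinates. The set $S=\{y(M):\emptyset\ne M\subseteq N\}$ has $O(n^{10})$ elements. There is a randomized polynomial-time algorithm whose output is always a subset of $S$, and is all of $S$ with probability at least $1-2^{-n}$.
\end{thm}

\begin{proof}
Every ideal point belongs to $S$, as the social choice of a single voter. These are the only centers of yolks of radius zero. Indeed, if no voter of $M$ is at $c$, then some line through $c$ misses $M$, and at least half of $M$ lies strictly on one side of it. As $Y(M)$ is convex, a population whose yolk has radius zero has a single center, which is an ideal point. We may therefore restrict attention to yolks of positive radius.

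\emph{Step 1: a short list of coalitions.} Let $\mathcal K$ be the family of nonempty sets $\conv(N\cap H)$, where $H$ is a closed half-plane. It has $O(n^2)$ members. Let $\mathcal K(M)$ consist of the members that contain at least half of $M$. Then
\begin{equation}\label{eq:K}
\rho_M(c)=\max_{K\in\mathcal K(M)}\dist(c,K).
\end{equation}
The inequality $\ge$ holds because $M\cap K$ is large. For the other inequality, let $C$ be large with $c\notin\conv C$. Some half-plane $H\supseteq C$ has $\dist(c,H)=\dist(c,\conv C)$, and then $\conv(N\cap H)$ is a member of $\mathcal K(M)$ at the same distance.

For a nonempty subfamily $\mathcal F\subseteq\mathcal K$, let $r(\mathcal F)$ be the minimum over $c$ of $\max_{K\in\mathcal F}\dist(c,K)$. Let $Y(\mathcal F)$ be the compact convex set of minimizers.

\emph{Step 2: the shape of $Y(\mathcal F)$.} Suppose $r=r(\mathcal F)>0$, and take $c$ in the relative interior of $Y(\mathcal F)$. Let $K\in\mathcal F$ be at distance $r$ from $c$, with nearest point $c+ru$. Then $K$ lies in the half-plane $\ip{x-c}{u}\ge r$, so every $c'\in Y(\mathcal F)$ has $\ip{c'-c}{u}\ge0$. Since $c$ is in the relative interior, equality holds. Thus $Y(\mathcal F)$ is a segment $[c_1,c_2]$, possibly a single point.

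If $c_1\ne c_2$, let $e$ be a unit normal to this segment. Each vector $u$ above is $e$ or $-e$, and both occur by lemma~\ref{lem:opt}. So there are $K_+,K_-\in\mathcal F$ with
\begin{equation}\label{eq:strip}
K_\pm\subseteq\{x:\ip{x-c_i}{\pm e}\ge r\}\qquad(i=1,2).
\end{equation}

\emph{Step 3: five sets determine the centers.} Let $M$ have yolk radius $r>0$. By \eqref{eq:K}, the open $r$-neighborhoods of the members of $\mathcal K(M)$ have no common point. By Helly's theorem, the same is true for a subfamily $\mathcal F_0$ with at most three members. Then $r(\mathcal F_0)=r$, and by step 2 the set $Y(\mathcal F_0)\supseteq Y(M)$ lies in a line. The closed $r$-neighborhoods of the members of $\mathcal K(M)$ meet this line in intervals whose intersection is $Y(M)$, and two of these intervals already have that intersection. Adding the two corresponding members to $\mathcal F_0$ gives $\mathcal F\subseteq\mathcal K(M)$ with
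\[
|\mathcal F|\le5,\qquad r(\mathcal F)=r,\qquad Y(\mathcal F)=Y(M).
\]
There are $O(n^{10})$ families of at most five members, which proves the bound on $|S|$.

Now take any $\mathcal F$ with $|\mathcal F|\le5$, $r=r(\mathcal F)>0$ and $Y(\mathcal F)=[c_1,c_2]$. Say that a nonempty $M\subseteq N$ \emph{realizes} $\mathcal F$ if
\begin{equation}\label{eq:real}
\mathcal F\subseteq\mathcal K(M),\qquad \rho_M(c_1)\le r,\qquad \rho_M(c_2)\le r .
\end{equation}
In that case $\rho_M\le r$ on $[c_1,c_2]$ by convexity. By \eqref{eq:K}, $\rho_M\ge r$ everywhere, with strict inequality off $[c_1,c_2]$. So $y(M)=(c_1+c_2)/2$. We have just seen that every $M$ with positive yolk radius realizes some such $\mathcal F$. It therefore suffices to decide, for each $\mathcal F$, whether it is realized.

\emph{Step 4: from voters to arcs.} For a voter $v$, consider the open set of unit vectors
\[
I_v=\{u:\ip{v-c_1}{u}>r\}\cup\{u:\ip{v-c_2}{u}>r\}.
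\]
For a fixed $u$, the two half-planes $\ip{x-c_i}{u}>r$ are nested. By lemma~\ref{lem:yolk}, the last two conditions in \eqref{eq:real} thus say that every $u$ lies in fewer than $|M|/2$ of the sets $I_v$ with $v\in M$.

Each of the two sets forming $I_v$ is empty or an arc shorter than a semicircle. If $c_1=c_2$, they coincide. If $c_1\ne c_2$, then the disjoint sets $K_+$ and $K_-$ must each contain half of $M$, so we discard all voters outside $K_+\cup K_-$. For $v\in K_\pm$, by \eqref{eq:strip}, each of the two arcs that is nonempty has $\pm e$ in its closure. In all cases, then, $I_v$ is empty or is a proper arc with at most one point removed.

Cut the circle into intervals at the endpoints of all these arcs and at two further points. The sets $I_v$ are open, so we need only check the interiors of the intervals. Try every value of $k=|M|$, and every choice of the counts $k_K=|M\cap K|\ge k/2$ for $K\in\mathcal F$. Put $D=\lceil k/2\rceil-1$. We must decide whether some set of voters with these counts covers each interval at most $D$ times.

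\emph{Step 5: from arcs to matchings.} Form a directed multigraph on the cut points. Each voter gives an edge from the start of its arc to the end, going counterclockwise, or a loop covering nothing if the arc is empty. Each interval gives $D$ \emph{filler} edges that cover only that interval. Call a set of edges \emph{balanced} if in-degree equals out-degree at every vertex. This holds exactly when the set covers all intervals equally often. So a set of voters covers each interval at most $D$ times exactly when fillers complete it to a balanced set that covers the first interval exactly $D$ times.

We thus seek a balanced set with at most seven prescribed counts: the number of voter edges, the number of edges covering the first interval, and the numbers $k_K$. Let $E$ be the edge set. Give each edge $f$ an integer weight $\omega(f)$ whose digits in base $|E|+1$ are the indicators of these properties. Sums of distinct edges' weights involve no carries. So the prescribed counts amount to one prescribed total weight $W$, and all weights are polynomial in $n$.

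Form a bipartite multigraph on two copies of $E$. Join $f$ on the left to $f'$ on the right by a \emph{successor link} of weight $\omega(f)$ whenever $f$ ends where $f'$ starts. Also join each $f$ to its own copy by a separate link of weight $0$. In a perfect matching, the edges that use successor links are permuted among themselves, so they form a balanced set of the same weight. Conversely, every balanced set arises in this way, by pairing its incoming and outgoing edges at each vertex.

It remains to decide whether there is a perfect matching of weight exactly $W$, which can be done in randomized polynomial time \cite{mvv}. Explicitly, give each link of weight $\omega$ the monomial $\xi T^{\omega}$, with a separate variable $\xi$ for each link, and add these monomials into a biadjacency matrix. The coefficient of $T^W$ in its determinant is a nonzero polynomial in the variables $\xi$ exactly when the matching exists. Substituting independent random integers from $\{1,\dots,2|E|\}$ detects a nonzero coefficient with probability at least $1/2$ \cite{schwartz}, and never reports one falsely. Repeating each test $O(n)$ times makes the total error probability at most $2^{-n}$.

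Finally, $r(\mathcal F)$, $c_1$, $c_2$ and the cut points are defined by first-order formulas over the reals of polynomial length, with bounded degree and boundedly many variables. They can therefore be computed and compared exactly, as algebraic numbers, in polynomial time \cite{renegar}.
\end{proof}

\begin{cor}\label{cor:plane}
Under the yolk social choice function in $\R^2$, disenfranchisement stability can be decided in randomized polynomial time, and a report of instability is always correct. The same holds for deciding whether a given $A\subseteq N$ would vote to replace itself by some subpopulation of $N$.
\end{cor}
\begin{proof}
List $S$, and count the votes for each of its points against the status quo. The status quo $y(A)$ is computed from \eqref{eq:K}.
\end{proof}

The second statement decides whether $A$ has an outgoing arc in the franchise graph of \cite{ln}.

\begin{rem}
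Randomness is used only for bipartite matchings of a prescribed, polynomially bounded weight. A recent preprint of Du \cite{du} announces a deterministic polynomial-time algorithm for bipartite exact matching, which would make theorem~\ref{thm:plane} deterministic. Our results do not rely on it.
\end{rem}

\section{Discussion}

Lageschulte and Nishimura show that a second issue is enough to make electorates unstable. For the yolk, it takes a third issue to make disenfranchisement instability hard to detect. Unless $\mathrm{NP}=\mathrm{RP}$, corollary~\ref{cor:plane} does not extend to three dimensions, and the hardness of disenfranchisement stability does not extend to two. Under the exponential time hypothesis, a search through all $2^n$ subpopulations in $\R^3$ can be improved by at most a constant factor in the exponent.

The lower bound also limits what a description of the stable populations could look like. Plott's conditions give a short reason why a policy cannot be beaten. Unless $\mathrm{NP}=\mathrm{coNP}$, stable populations in $\R^3$ have no comparable certificates that can be checked in polynomial time. Requiring the new electorate to fill a convex window does not help, since the winning subpopulation in theorem~\ref{thm:hard} already does so.

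These are worst-case statements about exact stability. In our construction, the winning proposal moves the policy by an amount that is inverse polynomial in $n$, and we guarantee only a narrow majority for it. The construction does not show that large gains or large majorities are hard to find. We also claim only coNP-hardness, and not membership in coNP, since in three or more dimensions we have not analyzed the cost of comparing centers of mass of the sets $Y(M)$ exactly.

\section{Future Work}

The case left open is Overton stability in the plane. The matching algorithm chooses voters one at a time, whereas a convex window that admits some voters must admit everyone between them. So the smaller family of proposals may well be the harder one to search.

It would also be useful to know whether hardness persists when a change of franchise needs a fixed supermajority, or when voters ignore small gains. Finally, the exponent in theorem~\ref{thm:plane} is large. A sharp bound on the number of yolk centers of planar subpopulations would be a first step toward a practical algorithm.

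\section{Appendix}

\begin{proof}[Proof of lemma~\ref{lem:generic}]
We describe $N_0$ by free parameters. These are the coordinates of $a$, the coordinates of each bar voter outside the anchors, the numbers $\lambda_v$, and the parameters of the anchors. The two voters of an anchor are written as
\[
Q(1,\alpha,0)\quad\text{and}\quad Q(1,-\alpha',0),
\]
where $\alpha,\alpha'$ are real and $Q$ is the rotation given by a nonzero quaternion. Their line is then automatically tangent to the unit sphere at $Q(1,0,0)$. Every voter is a rational function of boundedly many parameters.

Call a set $F$ of one, two or three voters a \emph{face} if it contains no couple. The voters fall into blocks that can be rotated independently: each anchor with its two mirrors, and each remaining couple. A face has at most two voters in an anchor block and at most one in any other block, so its voters are linearly independent for generic parameters. Let $D_F$ be the squared distance from the origin to the affine hull of $F$. It is a ratio of Gram determinants, and hence a nonzero rational function of the parameters.

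\emph{Claim. If $F\ne F'$ are faces and $D_F=D_{F'}$ as rational functions, then $F$ and $F'$ are both anchors, or they are $\{a\}$ and $\{-a\}$.}

The claim concerns identities of rational functions. So we may start from generic parameters and vary them freely, also outside the ranges allowed for $N_0$.

Suppose that a mirror, or a bar voter outside the anchors, lies in $F$ but not in $F'$. By adjusting the relevant $\lambda_v$, we can move this voter toward the origin while all other voters stay fixed. Then $D_F\to0$ while $D_{F'}$ is unchanged, which is impossible. So $F$ and $F'$ contain the same voters of these two kinds. Scaling $a$ shows in the same way that both faces contain an inner voter or neither does.

Next suppose that an anchor voter $v$ lies in $F$ but not in $F'$, and let $v'$ be the other voter of that anchor. The mirror $v^*$ is not in $F$, so it is not in $F'$ either. Keep all voters other than $v$ and $v^*$ fixed. Then $v$ can move over the whole cone formed by the lines through $v'$ that are tangent to the unit sphere. During this motion $D_{F'}$ is a nonzero constant, so $D_F$ is too. This rules out $F=\{v\}$. Suppose $F$ contains a voter $w\notin\{v,v'\}$. The origin is inside one half of the cone, and that solid half contains no full line. So the line through $0$ and $w$ meets the cone, generically at a point other than $w$. Placing $v$ there keeps $F$ affinely independent and gives $D_F=0$, a contradiction. Hence $F=\{v,v'\}$ and $D_F=1$ identically.

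In this situation $F'$ consists of anchor voters, since $F$ has no voter of any other kind. It is not $\{v'\}$, because $|v'|$ is not constant. So $F'$ contains an anchor voter outside $F$, and the same argument shows that $F'$ is an anchor.

The remaining case is $F=G\cup\{a\}$ and $F'=G\cup\{-a\}$. Suppose $G\ne\emptyset$, and let $x\ne0$ be the point of its affine hull nearest to the origin. Place $a$ generically on the plane through $x$ perpendicular to $x$. Then $D_F=|x|^2$. Since $-a$ is not on that plane, $D_{F'}<|x|^2$. So $G=\emptyset$, and the claim is proved.

Now collect the numerators of the differences $D_F-D_{F'}$ that are not identically zero, together with the numerators and denominators of all the $D_F$. These are polynomially many nonzero polynomials, each of bounded degree in boundedly many parameters. Fix the parameters one at a time, keeping every polynomial nonzero. At each step, each polynomial excludes only boundedly many values. We can therefore take each parameter from a rational grid of inverse polynomial spacing, within $L^{-6}$ of its ideal value. Here the ideal values are given by the table of bars, unit quaternions, $a=e/2$ and $\lambda_v=10$, and they can be approximated to this precision in polynomial time. The bar voters, the tangent points and $a$ then lie within $O(L^{-5})$ of their ideal positions, and all coordinates are rationals of $O(\log\ell)$ bits.

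Finally, let $\pi(C)\ne0$. The plane through $\pi(C)$ perpendicular to $\pi(C)$ supports $\conv C$. By Carath\'eodory's theorem, $\pi(C)$ lies in the convex hull of an affinely independent set $F\subseteq C$ of at most three voters on this plane. The plane misses the origin, so $F$ contains no couple. Thus $F$ is a face, $\pi(C)$ is the projection of the origin onto its affine hull, and $D_F=|\pi(C)|^2$. Two distinct points $\pi(C)$ and $\pi(C')$ of equal norm therefore come from distinct faces with equal values of $D$. By our choice of parameters, these faces are two anchors or are $\{a\}$ and $\{-a\}$, and the lemma follows.
\end{proof}

\end{document}
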